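# Exact second order minimax estimation of the invariant density of a continuously or discretely observed ergodic diffusion

Claude

*Autonomous unpublished manuscript*

**Summary:** We estimate in $L^2$ the invariant density of a stationary scalar diffusion with unit diffusion coefficient, observed on $[0,T]$ either continuously ($\Delta=0$) or with step $\Delta$. The drift is mean reverting and of polynomial growth. The density lies in a Sobolev ball of real smoothness $k>1$ and radius $R$ around a Gaussian density. If $\Delta T^{2/(2k-1)}\to\tau<\infty$, the second order minimax risk equals $T^{-2k/(2k-1)}(\Pi(k,R,\tau)+o(1))$ with an explicit constant. At $\tau=0$ this constant is one half of the negative constant published by Dalalyan and Kutoyants, so we sharpen their lower bound and correct their upper bound. The constant increases strictly with $\tau$ and changes sign. One estimator, independent of $k$ and $R$, attains it for every finite $\tau$. For $0<\tau<\infty$, no kernel estimator with a nonrandom kernel does.

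*Key words and phrases:* ergodic diffusion, invariant density, second order minimax, discrete sampling, Pinsker's constant, adaptation.

## 1 Introduction

**The model.** Let $X$ be the stationary solution of
$$dX_t=S(X_t)\,dt+dW_t,\qquad 0\le t\le T,\tag{1.1}$$
where $W$ is a Wiener process and the drift $S$ is unknown. We estimate the invariant density $f_S(x)\propto\exp\{2\int_0^xS\}$ from $X_0,X_\Delta,\dots,X_{n\Delta}$, where $n\Delta=T\to\infty$. The step $\Delta$ may depend on $T$. The value $\Delta=0$ means that the whole path is observed.

**First order efficiency.** Castellana and Leadbetter [3] showed that a continuous record can give density estimators with the rate $T^{-1/2}$. For diffusions, Kutoyants [12] identified the efficient integrated risk as $\mathcal R(S)/T$, where
$$\mathcal R(S)=\iint K_x(y)^2f_S(x)\,dx\,dy,\qquad K_x(y)=\frac{2f_S(y)}{f_S(x)}\big(F_S(x)-\mathbf 1_{\{y\le x\}}\big),$$
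and $F_S$ is the invariant distribution function. The local time estimator and many kernel estimators attain it. For discrete data, Amorino and Gloter [1] obtained pointwise minimax rates. At Hölder smoothness $k$, the rate $T^{-1/2}$ persists when $\Delta\le T^{-1/(2k)}$.

**Second order minimax approach.** Efficient estimators can be ranked by
$$\mathcal R_T(\bar f,f_S)=\mathbf E_S\int_{\mathbb R}(\bar f-f_S)^2dx-T^{-1}\mathcal R(S).$$
Following the work of Golubev and Levit [10] on distribution functions, Dalalyan and Kutoyants [7] studied this risk for $\Delta=0$, a known integer $k\ge2$ and a known radius $R$. Their Theorem 3.1 bounds the minimax value of $T^{2k/(2k-1)}\mathcal R_T$ asymptotically from below by $-\hat\Pi(k,R)$, where
$$\hat\Pi(k,R)=2(2k-1)\Big(\frac{4k}{\pi(k-1)(2k-1)}\Big)^{\frac{2k}{2k-1}}R^{-\frac1{2k-1}}.$$
Their Theorem 4.1 asserts that this bound is attained. Adaptation is left open there. Dalalyan later obtained sharp adaptive results for the drift [5] and, at second order, for a shift in white noise [6]. We know of no second order minimax result for the invariant density under discrete sampling.

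To state our result, put $J(0)=1$ and
$$J(x)=e^{-x}\Big(\frac{\sinh x}{x}+\int_0^x\frac{\sinh t}{t}\,dt\Big),\qquad \rho_\tau(u)=\frac{4}{u^2J(\tau u^2/4)},$$
$$\Pi(k,R,\tau)=\min_{w>0}\Big\{\frac R{w^{2k}}+\frac1\pi\int_0^\infty\Big[\big(1-(u/w)^k\big)_+^2\,\rho_\tau(u)-\frac4{u^2}\Big]du\Big\}.\tag{1.2}$$
Set $\Pi(k,R,\infty)=+\infty$. Let $k>1$ be real, let $R>0$, and suppose that
$$\Delta\,T^{2/(2k-1)}\longrightarrow\tau\in[0,\infty].\tag{1.3}$$
For the Sobolev class $\Sigma(k,R)$ defined below, Theorems 3.1 and 4.1 give
$$\lim_{T\to\infty}T^{\frac{2k}{2k-1}}\inf_{\bar f}\sup_{S\in\Sigma(k,R)}\mathcal R_T(\bar f,f_S)=\Pi(k,R,\tau).\tag{1.4}$$
We go beyond [7] in four ways.

1. We have $\Pi(k,R,0)=-\frac12\hat\Pi(k,R)$. Our lower bound is thus strictly stronger than that of [7], and Theorem 4.1 of [7] cannot hold with the constant stated there.
2. For finite $\tau$, the bound is attained for all real $k>1$ without knowledge of $k$ or $R$.
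3. The function $\tau\mapsto\Pi(k,R,\tau)$ is continuous and increases strictly to $+\infty$. Sampling therefore costs nothing at second order if and only if $\Delta=o(T^{-2/(2k-1)})$, and the second order term changes sign at a unique value of $\tau$.
4. For $0<\tau<\infty$, kernel estimators with nonrandom kernels have a strictly larger constant (Proposition 3.2).

**The methodology.** As in [7, 10], the constant comes from Pinsker's optimization [13], and the lower bound from the van Trees inequality. Parameter-dependent directions in that inequality go back at least to Gill and Levit [9]. We combine them with a Gaussian prior to recover $\mathcal R(S)/T$ to second order accuracy for every $k>1$.

The estimator applies blockwise Stein shrinkage [4, 6, 8] to the Fourier transform; the empirical characteristic function was used for adaptation in [5]. At frequencies of order $\Delta^{-1/2}$ we replace it by a Brownian bridge statistic. Related conditional means were used to approximate local times by Ivanovs and Podolskij [11]. Here the statistic has to be renormalized, and its bias has to be controlled at arbitrary smoothness.

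**The parameter set.** Fix $0<\gamma_*<A_*$, $C_*>1$ and $\nu_*\ge1$. Let $\Sigma_0$ consist of the measurable drifts with
$$\operatorname{sgn}(x)S(x)\le-\gamma_*\quad(|x|>A_*),\qquad |S(x)|\le C_*(1+|x|^{\nu_*})\quad(x\in\mathbb R).$$
The restrictions on the constants ensure that $\Sigma_0$ contains a sup-norm neighbourhood of $S_*(x)=-x$, whose invariant density is $f_*(x)=\pi^{-1/2}e^{-x^2}$. With $\mathcal Fv(\omega)=\int e^{i\omega x}v(x)dx$, put
$$|v|_k^2=\frac1{2\pi}\int|\omega|^{2k}|\mathcal Fv|^2d\omega,\qquad \Sigma(k,R)=\{S\in\Sigma_0:\ |f_S-f_*|_k^2\le R\}.$$
For integer $k$ this is the class of [7].

Throughout,
$$M=T^{1/(2k-1)},\qquad L=\log T,\qquad\delta=\sqrt\Delta,\qquad\langle x\rangle=1+|x|.$$
The normalization in (1.4) is thus $TM=M^{2k}$. Positive constants $C,c$ and all remainders are uniform in $S$. The symbol $\ell_T$ denotes a bound of the form $CL^C$, and $O(T^{-\infty})$ means $O(T^{-j})$ for every $j$. We write $f=f_S$, $\varphi=\mathcal Ff$, $\|v\|_f^2=\int|v|^2f$, and
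$$\psi_\omega(x)=\mathcal FK_x(\omega),\qquad V(\omega)=\|\psi_\omega\|_f^2 .$$
By Plancherel's identity, a real estimator $\bar f$ satisfies
$$\pi\,\mathcal R_T(\bar f,f_S)=\int_0^\infty\Big(\mathbf E_S|\mathcal F\bar f(\omega)-\varphi(\omega)|^2-\frac{V(\omega)}T\Big)d\omega.\tag{1.5}$$

Section 2 motivates the constant. Sections 3 and 4 prove the lower and upper bounds, using lemmas established in Section 5.

## 2 Heuristic explanation

Only the two definitions in this section are used in the proofs. The empirical characteristic function is
$$\varphi^\circ(\omega)=\frac1n\sum_{j=1}^ne^{i\omega X_{j\Delta}}\quad(\Delta>0),\qquad \varphi^\circ(\omega)=\frac1T\int_0^Te^{i\omega X_t}dt\quad(\Delta=0).\tag{2.1}$$
For $\Delta=0$, Itô's formula shows that it is close to $\frac{2i}{T\omega}\int_0^Te^{i\omega X_t}dX_t$. At high frequencies we therefore see $\varphi(\omega)$ in noise of variance $4/(T\omega^2)$.

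With discrete data, the stochastic integral should be replaced by its conditional mean given the sample. Over a short step $X$ resembles a Brownian motion $B$. This leads, with $a=\omega\delta$, to
$$q_a(z)=\mathbf E\Big[\int_0^1e^{iaB_t}dB_t\,\Big|\,B_1=z\Big]=\frac1{ia}\Big(e^{iaz}-1+\frac{a^2}2\int_0^1e^{iatz-a^2t(1-t)/2}dt\Big).\tag{2.2}$$
The second equality follows from Itô's formula and the law of the Brownian bridge.

Conditioning retains the fraction $\mathbf E|q_a(B_1)|^2=J(a^2/4)$ of the information, so the noise variance becomes $\rho_\Delta(\omega)/T$. Formula (1.2) is the normalized maximal risk of Pinsker's filter with cutoff $wM$ in this noise, minus the first order term. Sampling matters once $M\delta$ is of order one, which explains (1.3).

## 3 Lower bound

**Theorem 3.1** *Let $k>1$ be real, let $R>0$, and assume (1.3). Then*
$$\liminf_{T\to\infty}\ T^{\frac{2k}{2k-1}}\inf_{\bar f}\sup_{S\in\Sigma(k,R)}\mathcal R_T(\bar f,f_S)\ge\Pi(k,R,\tau),$$
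*where the infimum is over all estimators based on the observations.*

**Proof:** Suppose first that $\tau<\infty$. By Lemma 5.2, the minimizer $w$ in (1.2) satisfies
$$R=\frac1\pi\int_0^wu^{2k}p(u)\,du,\qquad p(u)=\rho_\tau(u)\big((w/u)^k-1\big),\tag{3.1}$$
$$\pi\,\Pi(k,R,\tau)=\int_0^\infty\Big[\big(1-(u/w)^k\big)_+\rho_\tau(u)-\frac4{u^2}\Big]du.\tag{3.2}$$

*Step 1: the prior.* Fix $0<\varepsilon<\min(1,w/4)$. Take $\chi\in C_c^\infty(-1,1)$ with $0\le\chi\le1$ and $\chi=1$ on $[-\frac12,\frac12]$. Set
$$\chi_L=\chi(\cdot/L),\qquad\mu(x)=\sqrt{f_*(x)}+L^{-1}(1+x^2)^{-2},\qquad m=\chi_L/\mu.$$
For each fixed $j$,
$$\sqrt{f_*}\,m\le1,\quad\sqrt{f_*}\,|m'|\le CL,\quad|m^{(j)}|\le\ell_T,\quad|(\chi_L\mu)^{(j)}|\le C\langle x\rangle^{-4}.\tag{3.3}$$
Also $\|\chi_L\mu\|_2\to1$ and $\|f_*m\|_2\to1$.

Let $(e_l)_{l\in\mathbb Z}$ be the real orthonormal trigonometric basis of $L^2[-L,L]$, where $e_l$ has frequency $\omega_l=\pi|l|/L$. For independent standard normal variables $\theta_l$, define
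$$\zeta=\sum_{\omega_l\le(w-\varepsilon)M}\sigma_l\theta_le_l,\qquad\sigma_l^2=\frac{p(\langle\omega_l\rangle/M)}{TM^2},\qquad g=m\zeta,\qquad S_\theta=S_*+g'/2.$$
The invariant density of $S_\theta$ is $f=f_*e^g/\int f_*e^g$. We write $\mathbb P,\mathbb E$ for the joint law of $\theta$ and the data.

By Lemma 5.3, $S_\theta\in\Sigma(k,R)$ on a set $\Theta_T$ with $\mathbb P(\Theta_T^c)=O(T^{-\infty})$. Let $C_\theta$ denote any bound of the form $Ce^{C\|g\|_{C^1}}$. The same lemma gives $\mathbb EC_\theta\le C$.

*Step 2: the van Trees inequality.* Fix $\omega$, and let $\tilde\varphi$ be the projection of $\mathcal F\bar f(\omega)$ on the unit disc. Since $|\varphi|\le1$,
$$\mathbb E\big[\mathbf 1_{\Theta_T}|\mathcal F\bar f-\varphi|^2\big]\ge\mathbb E|\tilde\varphi-\varphi|^2-O(T^{-\infty}).\tag{3.4}$$
Let $\beta(\theta)=(\beta_l)$ be a smooth complex vector field which, with its first derivatives, grows at most exponentially. Put $\dot g=m\sum\sigma_l\beta_le_l$ and $h=\dot g'/2$. By Girsanov's formula, the score of the data in the direction $\beta$ is
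$$\mathcal S=\mathbf E_\theta\Big[\dot g(X_0)-\int\dot gf+\int_0^Th(X_t)\,dW_t\ \Big|\ \text{data}\Big].$$
Let $\mathcal I=\mathbf E_\theta|\mathcal S|^2$. Lemma 5.1(a) gives $\mathcal I\le(T+C_\theta)\|h\|_f^2$.

Put $\Upsilon=\mathcal S-\theta\cdot\beta+\operatorname{div}\beta$. Gaussian integration by parts and Lemma 5.1(b) yield
$$\mathbb E[(\tilde\varphi-\varphi)\overline\Upsilon]=\mathbb E[\bar\beta\cdot\nabla_\theta\varphi]=\mathbb E\int(e^{i\omega x}-\varphi)\,\overline{\dot g}\,f=\mathbb E\int\psi_\omega\bar hf,\tag{3.5}$$
$$\mathbb E|\Upsilon|^2=\mathbb E\big[\mathcal I+|\beta|^2+D\big],\qquad D=\sum_{j,l}\partial_l\beta_j\,\partial_j\bar\beta_l .\tag{3.6}$$

We build $\beta$ from a target function $v$ and a cutoff $\Omega$. Let $\tilde v=\chi_L\mu v$, let $P$ be the projection on the span of $\{e_l:\omega_l\le\Omega\}$, and put $\beta_l=\sigma_l^{-1}\int_{-L}^Le_lP\tilde v$. Then
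$$\dot g=\chi_L^2v-m(\tilde v-P\tilde v).\tag{3.7}$$

*Step 3: the range $0\le\omega\le\varepsilon M$.* In this step the constants do not depend on $\varepsilon$, once $T$ is large. Expanding $\mathbb E|\tilde\varphi-\varphi-\Upsilon/T|^2\ge0$ gives
$$\mathbb E|\tilde\varphi-\varphi|^2-\frac{\mathbb EV(\omega)}T\ge-\frac{\mathbb E\|\psi_\omega-h\|_f^2}T-\frac{\mathbb E\big[C_\theta\|h\|_f^2+|\beta|^2+D\big]}{T^2}.\tag{3.8}$$
Choose $\Omega=wM/2$ and $v(x)=2\int_0^x\psi_\omega$, which depends on $\theta$. Lemma 5.1(b) and (3.3) imply
$$\|\tilde v\|_{H^1}\le C_\theta/\langle\omega\rangle,\qquad\|\tilde v\|_{H^2}\le C_\theta .$$
Hence (3.7) and the Gaussian tails of $f_*$ give
$$\|\psi_\omega-h\|_f\le C_\theta\big(e^{-L^2/10}+M^{-1}+LM^{-2}\big)\le C_\theta/M.$$
In particular, $\int_0^{\varepsilon M}\|h\|_f^2\,d\omega\le C_\theta$.

Put $\alpha=\min(k,2)>1$. We have $p(u)\ge cu^{-2-\alpha}$ for $u\le3w/4$. Hölder's inequality then yields
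$$|\beta|^2\le CTM^{-\alpha}\|\tilde v\|_{H^1}^{2-\alpha}\|\tilde v\|_{H^2}^\alpha\le C_\theta TM^{-\alpha}\langle\omega\rangle^{\alpha-2}.$$

It remains to bound $D$. Let $d_l$ denote differentiation with respect to $g$ in the direction $me_l$, and put $A_{jl}=\int_{-L}^Le_jP\,d_l\tilde v$. Then $\partial_l\beta_j=\sigma_lA_{jl}/\sigma_j$, so the prior variances cancel in $D$:
$$|D|=\Big|\sum_{j,l}A_{jl}\bar A_{lj}\Big|\le\sum_{j,l}\frac{\langle\omega_j\rangle^2}{\langle\omega_l\rangle^2}|A_{jl}|^2\le C\sum_l\frac{\|d_l\tilde v\|_{H^1}^2}{\langle\omega_l\rangle^2}.$$
The logarithmic derivatives of $f(x)$, $F_S(x)$ and $1-F_S(x)$ under $d_l$ are bounded by $2\|me_l\|_\infty$. Thus $|d_lK_x(y)|\le\ell_T|K_x(y)|$, and Plancherel's identity gives $\int|d_l\psi_\omega(x)|^2d\omega\le C_\theta\ell_T$ for every $x$. By (3.3), $\int\|d_l\tilde v\|_{H^1}^2d\omega\le C_\theta\ell_T$. Since $\sum_l\langle\omega_l\rangle^{-2}\le CL$, we obtain $\int|D|\,d\omega\le C_\theta\ell_T$.

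Integrating (3.8) now gives
$$\int_0^{\varepsilon M}\Big(\mathbb E|\tilde\varphi-\varphi|^2-\frac{\mathbb EV}T\Big)d\omega\ge-\frac{C\varepsilon^{\alpha-1}}{TM}-\frac{\ell_T}{T^2}.\tag{3.9}$$
The last term is $o(1/(TM))$ because $k>1$.

*Step 4: the range $\omega=uM$, $\varepsilon\le u\le w-2\varepsilon$.* Choose $\Omega=(w-\varepsilon)M$ and $v(x)=e^{i\omega x}$. Then $\beta$ is constant and $D=0$. By (3.3), $|\mathcal F(\chi_L\mu)(z)|\le C_j\langle z\rangle^{-j}$ for all $j$. The components of $\tilde v$ with $|\omega_l-\omega|>\sqrt M$ therefore contribute $O(T^{-\infty})$ in $C^1$ norm. Uniformly in $u$, it follows that
$$|\beta|^2=(1+o(1))\frac{TM^2}{p(u)},\qquad\|\dot g-v\|_f+\|h-i\omega v/2\|_f\le C_\theta\,O(T^{-\infty}).$$
The quantity (3.5) is thus $1-\mathbb E|\varphi|^2+o(1)=1+o(1)$. Use Lemma 5.4 on $\Theta_T$, and the bound $\mathcal I\le C_\theta TM^2$ off $\Theta_T$. This gives
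$$\mathbb E\mathcal I\le\frac{T\omega^2}4\big(J(\Delta\omega^2/4)+o(1)\big)=(1+o(1))\frac{TM^2}{\rho_\tau(u)}.$$
By (3.5), (3.6) and the Cauchy–Schwarz inequality,
$$TM^2\,\mathbb E|\tilde\varphi-\varphi|^2\ge\frac{1+o(1)}{1/\rho_\tau(u)+1/p(u)}=\big(1-(u/w)^k\big)\rho_\tau(u)+o(1).\tag{3.10}$$

*Step 5: conclusion.* Average (1.5) over $\Theta_T$. Apply (3.4), (3.9) and (3.10), and bound the loss below by zero for $\omega>(w-2\varepsilon)M$. On $\Theta_T$, Lemma 5.1(c) gives $\int_{\varepsilon M}^\infty V=4/(\varepsilon M)+o(1/M)$. Uniformly in $\bar f$, we obtain
$$\pi TM\sup_S\mathcal R_T(\bar f,f_S)\ge\int_\varepsilon^{w-2\varepsilon}\big(1-(u/w)^k\big)\rho_\tau(u)\,du-\frac4\varepsilon-C\varepsilon^{\alpha-1}-o(1).$$
Letting $T\to\infty$ and then $\varepsilon\to0$ proves the claim, by (3.2).

Finally let $\tau=\infty$, and fix $0<\tau'<\infty$. The data are a subsample of the observations with step $\Delta/\lceil\Delta M^2/\tau'\rceil$, which satisfies (1.3) with limit $\tau'$. The lower limit is therefore at least $\Pi(k,R,\tau')$. This tends to infinity with $\tau'$ by Lemma 5.2. $\square$

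**Proposition 3.2** *Let $k>1$, $R>0$, and assume (1.3) with $0<\tau<\infty$. Define $\Pi^\circ$ by (1.2) with $\rho_\tau$ replaced by $\rho^\circ(u)=\tau\coth(\tau u^2/4)$. If $\bar f(x)=n^{-1}\sum_{j=1}^n\mathcal K_T(x-X_{j\Delta})$ with nonrandom $\mathcal K_T\in L^2(\mathbb R)$, then*
$$\liminf_{T\to\infty}T^{\frac{2k}{2k-1}}\sup_{S\in\Sigma(k,R)}\mathcal R_T(\bar f,f_S)\ge\Pi^\circ>\Pi(k,R,\tau).$$

**Proof:** Lemma 5.2(a) gives $\rho^\circ>\rho_\tau$, hence the strict inequality. Define $w$, $p$ and the prior using $\rho^\circ$. Formulas (3.1)–(3.2) and Steps 1–3 use only that $\rho^\circ$ is continuous and that $0\le\rho^\circ(u)-4/u^2\le C$ on bounded sets. So it suffices to replace Step 4.

With $\lambda=\mathcal F\mathcal K_T(\omega)$,
$$\mathbb E\big[\mathbf 1_{\Theta_T}|\lambda\varphi^\circ-\varphi|^2\big]=|\lambda|^2x+|1-\lambda|^2y\ge\frac{xy}{x+y},$$
where $x=\mathbb E[\mathbf 1_{\Theta_T}\operatorname{Var}_\theta\varphi^\circ]$ and $y=\mathbb E[\mathbf 1_{\Theta_T}|\varphi|^2]$.

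By reversibility, the autocovariances of $e^{i\omega X_{j\Delta}}$ are nonnegative. Since $X_{j\Delta}-X_0=W_{j\Delta}+O_{L^2}(j\Delta)$, the one at a fixed lag $j\ge0$ tends uniformly to $e^{-j\tau u^2/2}$. Summing gives $TM^2x\ge\rho^\circ(u)-o(1)$.

Next, (3.3) and Parseval's identity give
$$\mathbb E|\mathcal F(f_*g)(\omega)|^2=\frac1{2L}\sum_l\sigma_l^2|\mathcal F(f_*m)(\omega-\pi l/L)|^2=\frac{p(u)+o(1)}{TM^2}.$$
By Lemma 5.3, $\int_{\varepsilon M}^\infty|\varphi-\mathcal F(f_*g)|^2d\omega=o(M^{-2k})$ on $\Theta_T$. Hence $TM^2y\to p$ in $L^1([\varepsilon,w-2\varepsilon],du)$. The function $xy/(x+y)$ is increasing and 1-Lipschitz in each argument. So the integrated form of (3.10) holds with $\rho^\circ$, and Step 5 applies. $\square$

## 4 Estimator

For $\Delta>0$, define the bridge statistic
$$\varphi^\star(\omega)=\frac{2i}{n\,a\,J(a^2/4)}\sum_{j=1}^ne^{i\omega X_{(j-1)\Delta}}\,q_a\Big(\frac{X_{j\Delta}-X_{(j-1)\Delta}}\delta\Big),\qquad a=\omega\delta.$$
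Unlike $\varphi^\circ$, it is biased in general, so we use it only near the frequency $1/\delta$.

Put $b_j=e^{\sqrt L}(1+1/L)^j$ for $j\ge0$. The blocks are the intervals $I=[b_j,b_{j+1})$ with $b_j\le\min(T,L/\delta)$. Call a block *low* if $b_j\le1/(L\delta)$, and *high* otherwise. When $\Delta=0$, all blocks are low.

Let $Y_I$ be the restriction to $I$ of $\varphi^\circ$ if $I$ is low, and of $\varphi^\star$ if $I$ is high. We regard it as an element of $L^2(I)$ with the real inner product $(v_1,v_2)=\Re\int_Iv_1\bar v_2$. On $I$, set
$$\hat\varphi=\Big(1-\frac{N_I}{\|Y_I\|^2}\Big)_+Y_I,\qquad N_I=\frac1T\int_I\rho_\Delta(\omega)\,d\omega.$$
Set $\hat\varphi=\varphi^\circ$ on $[0,b_0)$, $\hat\varphi=0$ beyond the last block, and $\hat\varphi(-\omega)=\overline{\hat\varphi(\omega)}$. The estimator $\hat f_T=\mathcal F^{-1}\hat\varphi$ depends only on the data, $T$ and $\Delta$.

**Theorem 4.1** *For every real $k>1$ and every $R>0$ such that (1.3) holds with $\tau<\infty$,*
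$$\lim_{T\to\infty}T^{\frac{2k}{2k-1}}\sup_{S\in\Sigma(k,R)}\mathcal R_T(\hat f_T,f_S)=\Pi(k,R,\tau).$$

**Proof:** By Theorem 3.1, only the upper bound is needed. Let $\underline b$ and $\bar b$ be the right endpoints of the last low block and of the last block. Since $\delta\le C/M$,
$$\underline b\ge cM/L,\qquad\delta\underline b\le2/L,\qquad\bar b/M\to\infty,\qquad\delta\bar b\le2L.$$
Lemma 5.2 gives $4\omega^{-2}\le\rho_\Delta(\omega)\le C(\omega^{-2}+\Delta)$. Hence
$$\sum_{I\ \rm high}N_I\le\frac{CL}{TM}.\tag{4.1}$$
Put $\vartheta_I=\mathbf E_SY_I$. Lemmas 5.5 and 5.6 give, on each block,
$$\mathbf E_S\|\hat\varphi-\vartheta_I\|^2\le\mathbf E_S\|Y_I-\vartheta_I\|^2-(1-CL^{-2})\Gamma_I,\qquad\Gamma_I=\frac{N_I^2}{N_I+\|\vartheta_I\|^2}.\tag{4.2}$$
The error in (4.2) is proportional to the gain $\Gamma_I$. This matters because $N_I$ is much larger than $1/(TM)$ on the first blocks.

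On $[0,\underline b)$ the statistic $\varphi^\circ$ is unbiased, and Lemma 5.1(d) gives
$$\int_0^{\underline b}\Big(\operatorname{Var}_S\varphi^\circ-\frac VT\Big)d\omega\le\frac{\Delta^2\underline b^3}{T}=o\Big(\frac1{TM}\Big).$$
On the high blocks, Lemma 5.5 and (4.1) allow us to replace $\mathbf E_S\|Y_I-\vartheta_I\|^2$ by $N_I$, at a total cost $o(1/(TM))$. By Lemma 5.7, their total squared bias is at most $\ell_T/(TM^2)$. By (4.1) and Cauchy–Schwarz, replacing $\vartheta_I$ by $\varphi$ on the left of (4.2) also costs $o(1/(TM))$. Finally, $\int_{\underline b}^\infty V=4/\underline b+o(1/M)$ by Lemma 5.1(c). Substituting in (1.5),
$$\pi\mathcal R_T(\hat f_T,f_S)\le\frac1T\int_{\underline b}^{\bar b}\rho_\Delta\,d\omega-\frac4{T\underline b}-(1-CL^{-2})\sum_I\Gamma_I+o\Big(\frac1{TM}\Big).\tag{4.3}$$

Let $w$ be the minimizer in (1.2). Put $t(\omega)=\min\{1,(\omega/(wM))^k\}$ and $t_I=t(\min I)$. Completing the square gives
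$$\Gamma_I\ge(2t_I-t_I^2)N_I-t_I^2\|\vartheta_I\|^2.$$
The Sobolev constraint, the bias bound and $\int_{b_0}^\infty\omega^{2k}|\mathcal Ff_*|^2\to0$ imply
$$\sum_It_I^2\|\vartheta_I\|^2\le\frac{\pi R+o(1)}{(wM)^{2k}}.$$
The function $t$ varies by a factor $1+O(1/L)$ on each block and is constant beyond $wM$. Also $\int_0^{2wM}t\rho_\Delta=O(1/M)$ and $\int_0^{b_0}t\rho_\Delta=o(1/M)$. Therefore
$$\sum_I(2t_I-t_I^2)N_I=\frac1T\int_0^{\bar b}(2t-t^2)\rho_\Delta\,d\omega+o\Big(\frac1{TM}\Big).$$
This is $O(L/(TM))$, so the factor $1-CL^{-2}$ in (4.3) has a negligible effect. Add the nonnegative term $T^{-1}\int_0^{\underline b}(\rho_\Delta-4\omega^{-2})$ to the right side of (4.3). We get
$$\pi\mathcal R_T(\hat f_T,f_S)\le\frac{\pi R}{(wM)^{2k}}+\frac1T\int_0^\infty\Big[(1-t)^2\rho_\Delta-\frac4{\omega^2}\Big]d\omega+o\Big(\frac1{TM}\Big).$$
Since $\rho_\Delta(Mu)=M^{-2}\rho_{\Delta M^2}(u)$, the substitution $\omega=Mu$ and dominated convergence finish the proof. $\square$

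**Remark 4.2** Remark 4.4 of [7] notes a factor 2 in $\hat\Pi$ that has no counterpart in [10], and attributes it to the light tails of the class. Theorem 3.1 shows that the factor is absent for this class too. One source of the discrepancy appears to be the boundary correction in [7, Section 4], whose estimation error is treated there as negligible. Our proofs rely neither on this diagnosis nor on any result of [7].

**Remark 4.3** The diffusion coefficient is known and equal to one, as in the theorems of [7], and $\varphi^\star$ uses this knowledge. For $\tau=\infty$ we prove only that the normalized minimax risk diverges.

## 5 Proofs of technical lemmas

**Lemma 5.1** *The following hold uniformly in $S\in\Sigma_0$.*

*(a) $f(x)\le Ce^{-2\gamma_*|x|}$, $|\varphi(\omega)|\le C/\langle\omega\rangle$, and $\operatorname{Var}_Sv(X_0)\le C\|v'\|_f^2$ for locally absolutely continuous $v$.*

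*(b) $(\psi_\omega f)'=-2(e^{i\omega x}-\varphi(\omega))f$, and*
$$\int K_x(y)^2dy\le C,\qquad|\psi_\omega(x)|\le C\langle x\rangle^{\nu_*}/\langle\omega\rangle,\qquad|\psi_\omega'(x)|\le C\langle x\rangle^{\nu_*}.$$

*(c) $\int_b^\infty|V(\omega)-4\omega^{-2}|\,d\omega\le Cb^{-3/2}$ for $b\ge1$.*

*(d) $T\operatorname{Var}_S\varphi^\circ(\omega)\le V(\omega)+\Delta^2\omega^2/12$.*

*(e) Let $U,U'$ be centred Hilbert space valued functionals of $(X_s)_{s\le t}$ and $(X_s)_{s\ge t+r}$, respectively. Then $|\mathbf E(U,U')|$ and $\|\mathbf E\,U\otimes U'\|_{HS}$ are at most $e^{-cr}\|U\|_{L^2}\|U'\|_{L^2}$.*

*For $S=S_*+g'/2$ with any $g\in C_c^\infty$, parts (a) and (b) hold with $\nu_*=1$ and constants $Ce^{C\|g\|_{C^1}}$.*

**Proof:** From $f(y)/f(x)=\exp(2\int_x^yS)$ we get $f(0)\le C$ and
$$f(y)\le Cf(x)e^{-2\gamma_*|y-x|}\qquad\text{for }0\le x\le y\text{ or }y\le x\le0.\tag{5.1}$$
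This gives the bound on $f$ and, as $f'=2Sf$ is integrable, the bound on $\varphi$. For $y>0$,
$$|v(y)-v(0)|^2\le\gamma_*^{-1}\int_0^y|v'(x)|^2e^{\gamma_*(y-x)}dx.$$
Integrate against $f(y)$, use (5.1), and argue symmetrically for $y<0$. This completes (a).

By (5.1), $|K_x(y)|\le C(e^{-2\gamma_*|y-x|}+e^{-2\gamma_*|y|})$. So $\int K_x^2\le C$ and $|\psi_\omega|\le C$. The identity in (b) follows from the definition of $K_x$, and it bounds $\psi_\omega'$. The function $K_x$ jumps by 2 at $x$ and has derivative $2SK_x$ elsewhere. Hence
$$\psi_\omega(x)=\frac{2i}\omega\big(e^{i\omega x}+r_\omega(x)\big),\qquad r_\omega(x)=\mathcal F(SK_x)(\omega).$$
Here $|r_\omega(x)|\le C\langle x\rangle^{\nu_*}$ and $\int\|r_\omega\|_f^2d\omega\le C$. This proves (b) and, by Cauchy–Schwarz, (c).

The process is reversible, with Dirichlet form $\frac12\|v'\|_f^2$. Let $\nu$ be the spectral measure of $e^{i\omega x}-\varphi(\omega)$ for minus the generator. Then $\int\lambda\,d\nu=\omega^2/2$, and (b) gives $\int2\lambda^{-1}d\nu=V(\omega)$. This proves (d) for $\Delta=0$. For $\Delta>0$, summing covariances gives $n\operatorname{Var}\varphi^\circ\le\int\coth(\lambda\Delta/2)\,d\nu$, and we use $\coth x\le1/x+x/3$.

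By (a) there is a uniform spectral gap. With the Markov property, this gives (e) for scalar variables. Summing over coordinates gives the general case.

For $S=S_*+g'/2$, we have $e^{-2\|g\|_\infty}\le f/f_*\le e^{2\|g\|_\infty}$ and $|S|\le(1+\|g'\|_\infty)\langle x\rangle$. The constants in (a) and (b) depend polynomially on these factors. $\square$

**Lemma 5.2** *(a) $\mathbf E|q_a(B_1)|^2=J(a^2/4)$. The function $J$ is strictly decreasing, $J'$ is bounded, $J(x)\asymp1/(1+x)$, and $J(x)>x^{-1}\tanh x$ for $x>0$.*

*(b) For $\tau<\infty$, the minimizer in (1.2) is unique and satisfies (3.1)–(3.2). The function $\tau\mapsto\Pi(k,R,\tau)$ is continuous and increases strictly from $-\hat\Pi(k,R)/2$ to $+\infty$.*

**Proof:** (a) Let $\mathrm{He}_j$ be the monic Hermite polynomials. The Itô isometry gives
$$\mathbf E[q_a(B_1)\mathrm{He}_{j+1}(B_1)]=(j+1)\int_0^1(iat)^je^{-a^2t/2}dt.$$
Use Parseval's identity and $\sum_j(j+1)z^j/j!=(1+z)e^z$. With $x=a^2/4$,
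$$\mathbf E|q_a(B_1)|^2=\iint_{[0,1]^2}(1+a^2st)e^{-a^2(s+t-2st)/2}ds\,dt=\frac{e^{-x}}4\iint_{[-1,1]^2}(1+xyz+x)e^{xyz}dy\,dz.$$
Here we put $s=(1+y)/2$, $t=(1+z)/2$ and dropped the odd terms. The part $1+xyz$ contributes $e^{-x}\sinh(x)/x$. The part $x$ contributes $e^{-x}\int_0^xt^{-1}\sinh t\,dt$. Their sum is $J(x)$.

The definition of $J$ gives $xJ(x)\to1$ as $x\to\infty$, and
$$J'(x)=-2e^{-x}\sum_{j\ge0}\frac{x^{2j+1}}{(2j+1)(2j+3)(2j+1)!}.$$
Next, the variable $e^{iaB_1}-e^{-a^2/2}=ia\int_0^1e^{iaB_t-a^2(1-t)/2}dB_t$ has variance $1-e^{-4x}$. Its covariance with $q_a(B_1)$ has modulus $(1-e^{-2x})/\sqrt x$. Cauchy–Schwarz gives $J(x)\ge x^{-1}\tanh x$. The two variables are not proportional, since $iaq_a(z)=e^{iaz}-1+o(1)$ as $z\to\infty$. So the inequality is strict.

(b) The expression in (1.2) is strictly convex in $w^{-k}$. Its derivative vanishes exactly when (3.1) holds. The right side of (3.1) increases continuously from $0$ to $\infty$ with $w$, so the solution exists, is unique, and is continuous in $\tau$. Substitution gives (3.2) and the continuity of $\Pi$. Strict monotonicity follows from that of $J$.

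At $\tau=0$, the two formulas read
$$R=\frac{4k\,w^{2k-1}}{\pi(k-1)(2k-1)},\qquad\Pi=-\frac{4k}{\pi(k-1)w}=-\frac12\hat\Pi(k,R).$$
Finally, $\rho_\tau(u)\asymp u^{-2}+\tau$, so (3.1) gives $w\ge c\tau^{-1/(2k+1)}$ for $\tau\ge1$. By (3.2),
$$\pi\Pi=\int_0^w\big(1-(u/w)^k\big)(\rho_\tau-4u^{-2})\,du-\frac{4k}{(k-1)w}\ge c\tau w-\frac Cw\longrightarrow\infty.\qquad\square$$

**Lemma 5.3** *For the prior of Section 3, $\mathbb Ee^{C\|g\|_{C^1}}\to1$ for every $C$. There is a set $\Theta_T$ with $\mathbb P(\Theta_T^c)=O(T^{-\infty})$ on which $S_\theta\in\Sigma(k,R)$ and, uniformly, $|f-f_*-f_*g|_k=o(1)$.*

**Proof:** We have $\sigma_l^2\le CM^{1-k}\langle\omega_l\rangle^{-k-2}$. Hence $\zeta(x)$ and $\zeta'(x)$ have variances at most $CM^{1-k}$. By Bernstein's inequality for trigonometric polynomials, their sup-norms are at most twice their maxima over a grid of $CML$ points. Thus
$$\mathbb P(\|g\|_{C^1}>t)\le CML\exp(-t^2M^{k-1}/\ell_T).\tag{5.2}$$
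This proves the first assertion.

For any $v\in H^k$ we have $|ve^{i\omega\cdot}|_k^2\le|\omega|^{2k}\|v\|_2^2+C\langle\omega\rangle^{2k-1}\|v\|_{H^k}^2$. Take $v=f_*m$, for which $\|v\|_2\le1$. Then
$$\mathbb E|f_*g|_k^2\le\frac1{2L}\sum_l\sigma_l^2\big(\langle\omega_l\rangle^{2k}+\ell_T\langle\omega_l\rangle^{2k-1}\big)\longrightarrow\frac1\pi\int_0^{w-\varepsilon}u^{2k}p(u)\,du<R.$$
Indeed, the first part is a Riemann sum of a function bounded by $Cu^{k-2}$. The second is at most $\ell_TM^{1-k}\int_0^{wM}\langle\omega\rangle^{k-3}d\omega\to0$.

By (3.3), Leibniz' rule and interpolation,
$$|f_*g|_k^2+\|g\|_{H^k}^2\le\ell_T\sum_l\langle\omega_l\rangle^{2k}\sigma_l^2\theta_l^2.$$
So $\mathbb E\|g\|_{H^k}\le\ell_T$. Both seminorms are Lipschitz in $\theta$, with squared constant at most $\ell_T\max(M^{-1},M^{1-k})$. By Gaussian concentration and (5.2), there are $\kappa>0$ and $R'<R$ such that, with probability $1-O(T^{-\infty})$,
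$$\|g\|_{C^1}\le T^{-\kappa},\qquad\|g\|_{H^k}\le\ell_T,\qquad|f_*g|_k^2\le R'.$$
Let $\Theta_T$ be this event. On it, $S_\theta\in\Sigma_0$ for large $T$.

We use the product inequality $\|v_1v_2\|_{H^k}\le C(\|v_1\|_\infty\|v_2\|_{H^k}+\|v_2\|_\infty\|v_1\|_{H^k})$; see [2, Chapter 2]. Applied to the exponential series, it gives $\|e^g-1-g\|_{H^k}\le C\|g\|_\infty\|g\|_{H^k}$ on $\Theta_T$. As $\int f_*e^g=1+O(T^{-\kappa})$, we obtain $|f-f_*-f_*g|_k\le\ell_TT^{-\kappa}$. Hence $|f-f_*|_k^2\le R$ for large $T$. $\square$

**Lemma 5.4** *If $\Delta\to0$, then uniformly in $S\in\Sigma_0$ and in bounded $a=\omega\delta$,*
$$\mathbf E_S\Big|\mathbf E_S\Big[\int_0^Te^{i\omega X_t}dW_t\ \Big|\ \text{data}\Big]\Big|^2=T\big(J(a^2/4)+o(1)\big).$$

**Proof:** For $\Delta=0$ this is the Itô isometry. For $\Delta>0$, the Markov property writes the conditional mean as a sum of $n$ stationary martingale differences. So it suffices to treat one step.

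Let $P_1$ be the law of $(X_t)_{t\le\Delta}$, and $P_0$ the law of a Brownian motion with the same initial distribution. Their Kullback–Leibler divergence is $\frac\Delta2\|S\|_f^2$, so their total variation distance is at most $C\delta$. Put
$$U=\delta^{-1}\int_0^\Delta e^{i\omega X_t}dX_t,\qquad U_0=e^{i\omega X_0}q_a\big((X_\Delta-X_0)/\delta\big).$$
As $|q_a(z)|\le|z|+|a|/2$, both variables are bounded in $L^4(P_0)$ and $L^4(P_1)$.

Under $P_0$, $U_0$ is the conditional mean of $U$ given $(X_0,X_\Delta)$. Hence $|\mathbf E_S[(U-U_0)\Phi]|\le C\sqrt\delta$ for every function $\Phi$ of $(X_0,X_\Delta)$ with $|\Phi|\le1$. So $\mathbf E_S[U|X_0,X_\Delta]-U_0\to0$ in $L^1$, and then in $L^2$ by the $L^4$ bound. Likewise $\mathbf E_S|U_0|^2=J(a^2/4)+O(\sqrt\delta)$. Replacing $dX$ by $dW$ changes $U$ by $O(\delta)$ in $L^2$. $\square$

**Lemma 5.5** *Suppose $\delta\le C/M$. Put $\xi=Y_I-\mathbf E_SY_I$ and $N=N_I$. Uniformly in the block $I$, in $S\in\Sigma_0$ and in $v\in L^2(I)$,*
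$$\mathbf E_S(\|\xi\|^2-N)^2\le CL^{-4}N^2,\qquad\mathbf E_S(\xi,v)^2\le CL^{-4}N\|v\|^2.$$

**Proof:** Let $b=\min I$. Then $N\ge c/(TbL)$. Since $b\ge e^{\sqrt L}$, any bound $\ell_Tb^{-c}$ is eventually smaller than $L^{-4}$.

*Representation.* For $j\Delta\le t<(j+1)\Delta$, put $s_t=t/\Delta-j$ and $Z_t=(X_t-X_{j\Delta})/\delta$. We claim that
$$Y_I(\omega)=\frac1T\int_0^TH_t(\omega)\,dX_t+O\Big(\frac1{T\omega^2}\Big),\qquad H_t(\omega)=\frac{2i}\omega e^{i\omega X_t}G(a,s_t,Z_t),\tag{5.3}$$
with a deterministic bound on the remainder.

For $\Delta=0$ this is Itô's formula, with $G=1$ and $Z=0$. For a low block and $\Delta>0$, apply Itô's formula to $e^{i\omega X_t-a^2(1-s_t)/2}$ on each step and sum. This gives (5.3) with
$$G(a,s,z)=\frac{a^2/2}{1-e^{-a^2/2}}\,e^{-a^2(1-s)/2}=1+O(L^{-2}).$$
For a high block, apply it to the space-time harmonic function $(s,z)\mapsto\mathbf Eq_a(z+B_{1-s})$, which vanishes at $(0,0)$. Its $z$-derivative is
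$$Q_a(s,z)=e^{iaz-a^2(1-s)/2}+\frac{a^2}2\int_0^1t\,e^{iatz-a^2t(1-ts)/2}dt.$$
Then (5.3) holds without remainder, with $G=e^{-iaz}Q_a(s,z)/J(a^2/4)$. Since $q_a(B_1)=\int_0^1Q_a(s,B_s)dB_s$, the Itô isometry and (2.2) give, for high blocks,
$$\int_0^1\mathbf EG(a,s,B_s)\,ds=1,\qquad\int_0^1\mathbf E|G(a,s,B_s)|^2ds=\frac1{J(a^2/4)}.\tag{5.4}$$

In all cases $|G|+|\partial_zG|\le\ell_T$ and $|\partial_aG|\le\ell_T\langle z\rangle$. Let primes refer either to the same path or to an independent copy. One integration by parts in $\omega$, together with the trivial bound, gives
$$|(H_t,H'_s)|\le\frac{\ell_T\langle Z_t\rangle\langle Z'_s\rangle}{b\,\langle b(X_t-X'_s)\rangle}.\tag{5.5}$$
All moments of $Z_t$ and $S(X_t)$ are uniformly bounded.

Write $\xi=\xi_1+\xi_2+\xi_3$ for the martingale, centred drift and centred remainder terms in (5.3). Then $\|\xi_3\|^2\le N/T$ for large $T$.

*The martingale term.* The variable $Z_t$ differs from the rescaled increment of $W$ by $O(\delta)$ in $L^2$. The isometry and the formulas for $G$ therefore give $\mathbf E\|\xi_1\|^2=N(1+O(L^{-2}))$.

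Since $f$ is bounded, independent copies satisfy $\mathbf E\langle b(X_t-X'_s)\rangle^{-4}\le C/b$. By (5.5),
$$\|\operatorname{Cov}\xi_1\|_{HS}^2=T^{-4}\iint\mathbf E(H_t,H'_s)^2\,dt\,ds\le\ell_TT^{-2}b^{-5/2}\le\ell_Tb^{-1/2}N^2.$$

*The drift term.* Divide $[0,T]$ into consecutive intervals $\mathcal T_j$ with lengths in $[1,3]$, with endpoints on the grid if $\Delta>0$. Let $\Phi''(x)=\langle bx\rangle^{-2}$ and $\Phi(0)=\Phi'(0)=0$, so that $|\Phi'|\le1/b$. Itô's formula for $\Phi(X_t-X_s)$ gives
$$\mathbf E\int_s^{s+3}\langle b(X_t-X_s)\rangle^{-2}dt\le C/b.$$
With (5.5) and Cauchy–Schwarz, this yields $\mathbf E\|\int_{\mathcal T_j}H_tS(X_t)dt\|^2\le\ell_Tb^{-3/2}$. By Lemma 5.1(e), $\mathbf E\|\xi_2\|^2\le\ell_Tb^{-1/2}N$.

Thus the covariance operators of $\xi$ and of $\xi_1+\xi_2$ have trace $N(1+O(L^{-2}))$ and operator norm at most $\ell_Tb^{-1/4}N$. This proves the second inequality. It also bounds their squared Hilbert–Schmidt norms by $\ell_Tb^{-1/4}N^2$.

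*The fourth moment.* Write $\xi_1+\xi_2=T^{-1}\sum U_j$, where $U_j$ is the centred version of $\int_{\mathcal T_j}H\,dX$. The Burkholder and Minkowski inequalities give $\|U_j\|_{L^6}\le\ell_Tb^{-1/2}$. We have
$$\operatorname{Var}\|\xi_1+\xi_2\|^2=2\|\operatorname{Cov}(\xi_1+\xi_2)\|_{HS}^2+T^{-4}\sum_{i,j,l,m}\kappa_{ijlm},$$
where, with $\mathsf C_{ij}=\mathbf E\,U_i\otimes U_j$,
$$\kappa_{ijlm}=\mathbf E[(U_i,U_j)(U_l,U_m)]-\operatorname{tr}\mathsf C_{ij}\operatorname{tr}\mathsf C_{lm}-(\mathsf C_{il},\mathsf C_{jm})_{HS}-(\mathsf C_{im},\mathsf C_{jl})_{HS}.$$

Order the four indices and split them at their largest gap $r$. If one index is isolated, the first term is a covariance across the gap. If the split is into two pairs, the first term minus the matching product is such a covariance, of scalars or of tensor products. In both cases, each remaining product has a factor that straddles the gap.

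Lemma 5.1(e) therefore gives $|\kappa_{ijlm}|\le\ell_Tb^{-2}e^{-cr}$; for $r=0$ this is Hölder's inequality. At most $CT(r+1)^3$ quadruples have largest gap $r$. So these terms contribute at most $\ell_TN^2/T$ to the variance. Together with the bound on $\xi_3$, this proves the first inequality. $\square$

**Lemma 5.6** *Let $Y=\vartheta+\xi$ in a real Hilbert space, with $\mathbf E\xi=0$. Let $N>0$ and $0<\eta\le1$. Suppose that $\mathbf E(\|\xi\|^2-N)^2\le\eta^2N^2$ and $\mathbf E(\xi,\vartheta)^2\le\eta^2N\|\vartheta\|^2$. Then, with an absolute constant $C$,*
$$\mathbf E\big\|(1-N/\|Y\|^2)_+Y-\vartheta\big\|^2\le\mathbf E\|\xi\|^2-(1-C\eta)\frac{N^2}{N+\|\vartheta\|^2}.$$

**Proof:** Put $D=N+\|\vartheta\|^2$, $t=N/D$ and $\hat t=N/\max(N,\|Y\|^2)$. Put also $x=(\xi,\vartheta)$, $y=\|\xi\|^2-N$ and $z=N+2x+2y$. Since $\hat t\|Y\|^2\le N$,
$$\|\xi-\hat tY\|^2\le\|\xi\|^2-\hat tz.$$
We have $\mathbf E[tz]\ge(1-2\eta)N^2/D$, so it remains to bound $\mathbf E|(\hat t-t)z|$.

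From $\|Y\|^2=D+2x+y$ we get $|\hat t-t|\le\hat t\,|2x+y|/D$. Also $\|2x+y\|_{L^2}\le3\eta\sqrt{ND}$ and $\|z\|_{L^2}\le5\sqrt{ND}$. Hence the event $\{\hat t\le16t\}$ contributes at most $C\eta N^2/D$.

On the complement, $N$ and $\|Y\|^2$ are both below $D/16$. Then $\|\xi\|^2\ge(\|\vartheta\|-\|Y\|)^2\ge D/2$, so $y\ge7D/16$ and $|z|\le Cy^2/D$. This event contributes at most $C\eta^2N^2/D$. $\square$

**Lemma 5.7** *Suppose $\delta\le C/M$. Uniformly in $S\in\Sigma(k,R)$,*
$$\sum_{I\ \rm high}\int_I|\mathbf E_S\varphi^\star-\varphi|^2d\omega\le\ell_T\delta^{2k+1}+O(T^{-\infty}).$$

**Proof:** On high blocks, $1/L\le a\le2L$, $\omega\le2T$, and $\varphi^\star$ is an average of terms bounded by $\ell_T$.

*Truncation.* Clip $S$ at the levels $\pm\Lambda$, where $\Lambda=C_*(1+L^{2\nu_*})$. The new drift lies in $\Sigma_0$ and equals $S$ on $[-L^2,L^2]$. By Lemma 5.1(a), the invariant density changes by $O(T^{-\infty})$ in $L^1$ and in $H^1$. By Girsanov's formula, the stationary law on $[0,\Delta]$ changes by $O(T^{-\infty})$ in total variation. We may therefore assume that $|S|\le\Lambda$, and that $f$ is within $O(T^{-\infty})$ in $H^1$ of a bounded subset of $H^k$.

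*A formula for the bias.* By (5.3), and because $(X_0,X_t)$ and $(X_t,X_0)$ have the same law,
$$\mathbf E_S\varphi^\star(\omega)=\frac{2i}\omega\int_0^1\mathbf E_S\big[e^{i\omega X_0}S(X_0)\,G(a,s,-Z_{s\Delta})\big]ds.$$
Given $X_0=y$, the rescaled path has density $\mathcal E_1(y)$ with respect to the law of $B$, where
$$\mathcal E_t(y)=\exp\Big(\delta\int_0^tS(y+\delta B_s)\,dB_s-\frac{\delta^2}2\int_0^tS(y+\delta B_s)^2ds\Big).$$
Put $\Xi_a=\int_0^1G(a,s,-B_s)ds$. Then $|\Xi_a|\le\ell_T$, and $\mathbf E\Xi_a=1$ by (5.4).

Regard $\mathcal N(y)=f'(y)(\mathcal E_1(y)-1)$ as a function with values in the space $\mathbb H$ of square integrable functionals of $B$. Since $2Sf=f'$ and $\varphi=\frac i\omega\mathcal Ff'$,
$$|\mathbf E_S\varphi^\star(\omega)-\varphi(\omega)|=\omega^{-1}\big|\mathbf E[\Xi_a\,\mathcal F\mathcal N(\omega)]\big|\le\ell_T\,\delta\,\|\mathcal F\mathcal N(\omega)\|_{\mathbb H}.\tag{5.6}$$

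*A smooth approximation.* Put $r=\delta^{1-1/(2k)}$. Let $\tilde f$ be the convolution of $f$ with a smooth compactly supported kernel of bandwidth $r$, whose moments of orders $1,\dots,\lceil k\rceil$ vanish. Then $d=f-\tilde f$ satisfies
$$\|d\|_{H^1}\le Cr^{k-1}+O(T^{-\infty}).$$
Since $|(\log f)'|\le2\Lambda$ and $r\Lambda\to0$, we have $f/2\le\tilde f\le2f$ and $|\tilde f^{(j+1)}|\le C_j\Lambda r^{-j}f$. Consequently $\tilde S=\tilde f'/(2\tilde f)$ satisfies
$$|\tilde S^{(j)}|\le C_j\Lambda r^{-j},\qquad f\,(S-\tilde S)=d'/2-d\tilde S.\tag{5.7}$$

Define $\tilde{\mathcal E}$ and $\tilde{\mathcal N}$ from $\tilde S$ and $\tilde f$ as above. Because $\delta\Lambda\to0$, the variable $\tilde{\mathcal E}_1(y)$ is bounded in every $L^p$. By Burkholder's inequality, the $j$-th $y$-derivative of its exponent has $L^p$ norm $O(r^{-j})$. Thus $\|\tilde{\mathcal N}^{(j)}(y)\|_{\mathbb H}\le C_j\Lambda r^{-j}f(y)$. For every $j$, Plancherel's identity gives
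$$\int_{1/(L\delta)}^\infty\|\mathcal F\tilde{\mathcal N}\|_{\mathbb H}^2\,d\omega\le C_j\Lambda^2(L\delta/r)^{2j}.\tag{5.8}$$
As $\delta/r\le CM^{-1/(2k)}$, this integral is $O(T^{-\infty})$.

*The approximation error.* We have
$$\mathcal N-\tilde{\mathcal N}=d'\,(\mathcal E_1-1)+\tilde f'\,(\mathcal E_1-\tilde{\mathcal E}_1),\qquad\|\mathcal E_1-1\|_{\mathbb H}\le C\delta\Lambda.$$
Subtract the linear equations for the two stochastic exponentials and apply Gronwall's lemma. This gives
$$\|\mathcal E_1(y)-\tilde{\mathcal E}_1(y)\|_{\mathbb H}^2\le C\delta^2\int_0^1\mathbf E\big[\tilde{\mathcal E}_t(y)^2\,(S-\tilde S)^2(y+\delta B_t)\big]dt.$$
By Itô's formula, the stochastic integral in the exponent of $\tilde{\mathcal E}_t(y)$ equals
$$\int_y^{y+\delta B_t}\tilde S(x)\,dx-\frac{\delta^2}2\int_0^t\tilde S'(y+\delta B_s)\,ds.$$
So $\tilde{\mathcal E}_t(y)\le2e^{|B_t|}$ for large $T$. Also $|\tilde f'(y)|\le C\Lambda e^{|B_t|}f(y+\delta B_t)$. Integrating first in $y$ and using (5.7), we obtain
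$$\int\|\mathcal N-\tilde{\mathcal N}\|_{\mathbb H}^2\,dy\le\ell_T\delta^2\|d\|_{H^1}^2.$$
Combine this with (5.6), (5.8) and Plancherel's identity. The total squared bias is at most $\ell_T\delta^4r^{2k-2}+O(T^{-\infty})$, and $\delta^4r^{2k-2}=\delta^{2k+1+1/k}$. $\square$
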